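\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\card}{card}

\title{A Short Proof of the Independence Theorem\\ for Acceptable Complexity Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2005, Calude and J\"urgensen showed that a certain measure $\delta$, program-size complexity minus length, is bounded above on the theorems of a formal theory. Grenet singled out three properties of $\delta$, called \emph{acceptable} the measures which share them, and stated that the three conditions are independent. We give a short and self-contained proof of this theorem in its original setting, where G\"odel numberings are defined on all strings and formulae admit an end-marker. The three separating measures are the constant $0$, the length, and $2^\delta$. The original argument depended on an open question about G\"odel numberings. Our proof does not, and it answers the question.
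\end{abstract}

\section{Introduction}

By G\"odel's Incompleteness Theorem, a sound and effectively axiomatized theory containing arithmetic leaves some true sentences unproved. Chaitin \cite{chaitin1974} suggested a quantitative explanation, known as his ``heuristic principle'': a theory should be unable to prove statements much more complex than itself. This is false for the program-size complexity $H$, which is unbounded on every infinite set. Calude and J\"urgensen \cite{cj} therefore turned to
\[\delta(x)=H(x)-|x|.\]
They showed that, after adjusting for the size of the alphabet, this measure is bounded above on the theorems of a theory, is large on most strings, and changes by a bounded amount when the G\"odel numbering is changed. Whether $\delta$ captures Chaitin's idea is disputed \cite{salehi}; we are concerned only with these three formal properties.

Grenet \cite{grenet} corrected the adjustment and took the three properties as the definition of an \emph{acceptable complexity measure}. His main theorem about this notion \cite[Theorem~5.7]{grenet} is the following:
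\begin{quote}
No two of the three conditions of acceptability decide the third.
\end{quote}
His argument, the only one we know of, compares complexities on different alphabets through two applications of the Kraft--Chaitin Theorem. It then studies $H(x)/|x|$ and $H(x)/\log|x|$, using an upper bound for $H$, the Stolz--Ces\`aro Theorem and a count of logically valid formulae. The remaining case, that of invariance under a change of numbering, is treated only conditionally: it needs two numberings whose complexities differ infinitely often, and their existence is left open. Moreover, the measure $\delta^2$ proposed for this case is not bounded on theorems (see Section~\ref{sec-conclusion}).

We prove the whole theorem under the conventions of \cite{grenet}: numberings are defined on all strings, and formulae admit an end-marker. Two of the cases need no complexity theory, since the constant $0$ and the length settle them. For the third we take $2^\delta$ and arrange the strings of each length in a cycle. As $\delta$ is small on theorems and large on most strings, it crosses every sufficiently high level $N$ somewhere on these cycles. Rotating the numbering by one step changes $2^\delta$ by at least $2^N$ at the crossing. We also prove the three properties of $\delta$ directly, so that the only result quoted without proof is the existence of a universal machine.

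Section~\ref{sec-prereq} fixes the conventions, and Section~\ref{sec-delta} deals with $\delta$. Grenet's definitions are recalled in Section~\ref{sec-acm}, and the theorem is proved in Section~\ref{sec-indep}.

\section{Prerequisites and notations}\label{sec-prereq}

For $i\ge2$, let $X_i$ be an alphabet of $i$ letters, identified with the digits $0,\dots,i-1$. We write $X_i^*$ for the set of strings on $X_i$, $X_i^n$ for those of length $n$, and $|x|$ for the length of $x$. The integer $i$ is fixed throughout. As in \cite[Definition~4.2 and Theorem~5.7]{grenet}, our \emph{G\"odel numberings} are the computable one-to-one functions $g:X_i^*\to X_2^*$.

A \emph{machine} is a partial computable function from $X_2^*$ to $X_2^*$ whose domain is \emph{prefix-free}: none of its elements is a proper prefix of another. The Invariance Theorem \cite{chaitin1975,lv} provides a \emph{universal} machine $U$ such that, with $H(w)=\min\{|p|:U(p)=w\}$, every machine $M$ has a constant $c_M$ satisfying
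\begin{equation}\label{eq-univ}
H(M(p))\le|p|+c_M\qquad\text{for all $p$ in the domain of $M$.}
\end{equation}

To a string $w$ on $X_b$ we attach the interval $I(w)=[0.w,\ 0.w+b^{-|w|})\subseteq[0,1)$, where $0.w$ is read in base $b$. The intervals of two strings on the same alphabet meet exactly when one string is a prefix of the other. In particular, the strings in the domain of $U$ have disjoint intervals, which gives Kraft's inequality
\begin{equation}\label{eq-kraft}
\sum_{w\in X_2^*}2^{-H(w)}\le1.
\end{equation}

A \emph{theory} $\F$ is written on $X_i$, has a computably enumerable set of axioms, is sound and consistent, and formalizes arithmetic. We use only that its theorems form an infinite subset of its computable set $W$ of well-formed formulae. As in the proof of \cite[Lemma~3.4]{grenet}, the syntax has an \emph{end-marker}, that is, a string $y$ such that
\begin{equation}\label{eq-marker}
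\{xy:x\in W\}\quad\text{is prefix-free.}
\end{equation}
In the usual notation of arithmetic one can take the string ${+}{+}$, since no formula contains it or ends with $+$.\footnote{In \cite{grenet}, \eqref{eq-marker} is obtained from a non-empty string $v$ such that no formula begins with $xv$ for $x\in W$. Such a $v$ always yields an end-marker. Let $a$ be its first letter, let $b\ne a$, and put $y=vb^{|v|}$. Suppose that $xy$ is a prefix of $x'y$, where $x,x'\in W$ and $d=|x'|-|x|>0$. Then $d<|v|$ by the choice of $v$, and $y$ has period $d$. So $a$ occurs among the last $d$ letters of $y$, which is false.}

\section{The function $\delta_g$}\label{sec-delta}

Let $\ell(n)=\lceil n\log_2 i\rceil$. This is the integer determined by
\[i^n\le2^{\ell(n)}<2\cdot i^n,\]
so $\ell$ is computable. For a G\"odel numbering $g$, the measure of \cite{cj}, as corrected in \cite{grenet}, is
\[\delta_g(x)=H(g(x))-\ell(|x|).\]
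The three statements below come from these two papers. For the first, we combine Grenet's end-marker with the classical interval coding of Shannon--Fano--Elias and Gilbert--Moore \cite{gm}.

\begin{lemma}\label{lem-bound}
The function $\delta_g$ is bounded above on $W$.
\end{lemma}

\begin{proof}
Let $x\in W$ and $m=\ell(|x|)+\ell(|y|)+1$. The interval $I(xy)$ has length at least $2\cdot2^{-m}$, so it contains $I(p)$ for some $p\in X_2^m$. The first such $p$, denoted by $p_x$, is computable from $x$. By \eqref{eq-marker} the intervals $I(xy)$ are disjoint, so the $p_x$ are distinct and form a prefix-free set. Hence $M:p_x\mapsto g(x)$ is a machine, and \eqref{eq-univ} gives $\delta_g(x)\le\ell(|y|)+1+c_M$.
\end{proof}

The second is a weak form of Chaitin's counting bound \cite{chaitin1975}, for which Kraft's inequality is enough.

\begin{lemma}\label{lem-lim}
For every integer $N$, the proportion $d_n=i^{-n}\card\{x\in X_i^n:\delta_g(x)\le N\}$ tends to $0$ as $n\to\infty$.
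\end{lemma}

\begin{proof}
If $\delta_g(x)\le N$, then $i^{-|x|}\le2^{N+1}\cdot2^{-H(g(x))}$. Sum over all such $x$. Since $g$ is one-to-one, \eqref{eq-kraft} gives $\sum_n d_n\le2^{N+1}$.
\end{proof}

For the third, we reproduce the direct argument of \cite[Corollary~4.5]{cj}.

\begin{lemma}\label{lem-inva}
For any two G\"odel numberings $g$ and $g'$, the function $|\delta_g-\delta_{g'}|$ is bounded.
\end{lemma}

\begin{proof}
The function $M=g'\circ g^{-1}\circ U$ is partial computable and its domain lies in that of $U$, so it is a machine. Applying \eqref{eq-univ} to a shortest program for $g(x)$ gives $H(g'(x))\le H(g(x))+c_M$. Now exchange $g$ and $g'$.
\end{proof}

\section{Acceptable complexity measures}\label{sec-acm}

We recall Definitions 4.1 and 4.2 of \cite{grenet}.

\begin{definition}
A \emph{builder} $\rho$ is given by a computable function $\hat\rho:\N\times\N\to\Q$, its \emph{witness}. To each G\"odel numbering $g$ it assigns the measure
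\[\rho_g(x)=\hat\rho\bigl(H(g(x)),|x|\bigr),\qquad x\in X_i^*.\]
\end{definition}

\begin{definition}\label{def-acc}
The builder $\rho$ is \emph{acceptable} when the following hold for every $g$.
\begin{enumerate}[(i)]
\item For each theory $\F$, there is an integer $N_\F$ with $\rho_g(x)<N_\F$ for all theorems $x$ of $\F$.
\item For each integer $N$, $\lim_{n\to\infty}i^{-n}\card\{x\in X_i^n:\rho_g(x)\le N\}=0$.
\item For each G\"odel numbering $g'$, the function $|\rho_g-\rho_{g'}|$ is bounded on $X_i^*$.
\end{enumerate}
\end{definition}

For the builder $\delta$, whose witness is $\hat\delta(h,n)=h-\ell(n)$, these conditions are given by Lemmas \ref{lem-bound}, \ref{lem-lim} and \ref{lem-inva} respectively. Thus $\delta$ is acceptable.

\section{Independence of the three conditions}\label{sec-indep}

A witness which ignores its first argument satisfies (iii) automatically. This gives two of the builders we need.

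\begin{example}\label{ex-zero}
The builder $\rho_g(x)=0$ satisfies (i) and (iii). It fails (ii), since for $N=0$ the limit is $1$.
\end{example}

\begin{example}\label{ex-length}
The builder $\rho_g(x)=|x|$ satisfies (iii), and also (ii), since the set counted there is empty for $n>N$. It fails (i), since a theory has arbitrarily long theorems.
\end{example}

The last builder is obtained by a change of scale.

\begin{proposition}\label{prop-exp}
Let $\rho$ be an integer-valued builder satisfying (i) and (ii) for every $g$. Then, for every $g$, the builder $2^\rho$ with witness $2^{\hat\rho}$ satisfies (i) and (ii) and fails (iii).
\end{proposition}

\begin{proof}
The function $2^{\hat\rho}$ is computable and takes rational values. Condition (i) is preserved because $t\mapsto2^t$ is increasing, and (ii) because $2^t\ge t$.

Let $s$ send each string to the next string of the same length in lexicographic order, the last one being sent to the first. This is a computable bijection of $X_i^*$, so $g'=g\circ s$ is a G\"odel numbering. As $s$ preserves lengths,
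\[\rho_{g'}(x)=\rho_g(s(x)).\]

Fix a theory $\F$ and let $N\ge N_\F$ be an integer. By (ii), every large enough length has a string on which $\rho_g>N$. Choose a theorem of $\F$ of such a length; on this theorem, $\rho_g\le N$ by (i). Starting from it and iterating $s$, we visit all the strings of that length, so we meet a string $x$ with
\[\rho_g(x)\le N<\rho_g(s(x)).\]
These values are integers, hence
\[2^{\rho_{g'}(x)}-2^{\rho_g(x)}\ge2^{N+1}-2^N=2^N.\]
Since $N$ is arbitrarily large and $g'$ does not depend on it, (iii) fails.
\end{proof}

\begin{theorem}[{\cite[Theorem~5.7]{grenet}}]\label{thm-indep}
With the conventions of Section~\ref{sec-prereq}, the conditions of Definition~\ref{def-acc} are independent: any two of them are satisfied both by a builder which satisfies the third and by a builder which does not.
\end{theorem}

\begin{proof}
The builder $\delta$ satisfies all three. The length fails only (i) by Example~\ref{ex-length}, the constant $0$ fails only (ii) by Example~\ref{ex-zero}, and $2^\delta$ fails only (iii) by Proposition~\ref{prop-exp}.
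\end{proof}

The last open question of \cite{grenet} asks whether two numberings must give the same complexity to all but finitely many strings. They need not.

\begin{corollary}
With the same conventions, for every G\"odel numbering $g$ there is a G\"odel numbering $g'$ such that $H(g(x))\ne H(g'(x))$ for infinitely many $x$.
\end{corollary}

\begin{proof}
For $g'=g\circ s$, the function $2^{\delta_{g'}}-2^{\delta_g}$ is unbounded, so it is non-zero infinitely often.
\end{proof}

\section{Concluding remarks}\label{sec-conclusion}

Once $\delta$ is known to be acceptable, independence uses no further property of $H$. It comes down to the fact that (i) and (ii) survive an exponential change of scale and (iii) does not. We end with three comments, none of which is needed above.

\begin{itemize}
\item The square used in \cite{grenet} cannot replace the exponential, because $\delta_g$ is not bounded below on theorems. Let $t_k$ be the theorem obtained by negating $0=0$ exactly $2k$ times. Then $\ell(|t_k|)\ge2k$, while the machine $M:1^k0\mapsto g(t_k)$ gives $H(g(t_k))\le k+1+c_M$. So $\delta_g(t_k)\to-\infty$, and $\delta^2$ fails (i).

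\item Some convention on the syntax, such as \eqref{eq-marker}, is necessary for the theorem itself. Conditions (i) and (ii) together force the proportion of theorems in $X_i^n$ to tend to $0$. If a theorem could be followed by an arbitrary comment and still count as a theorem, this would be false, and no builder would satisfy both conditions.

\item As in \cite{grenet}, the bound of Lemma~\ref{lem-bound} holds for all well-formed formulae, provable or not. So under \eqref{eq-marker} there are no sentences of arbitrarily large $\delta_g$, which is the starting point of the argument in \cite[Section~I.1]{salehi}. For the same reason, this bound does not separate provable sentences from unprovable ones.
\end{itemize}

\end{document}
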